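\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Cop}{\mathsf{C}}

\begin{document}

\title{Count Autoregression in High Dimensions:\\ Rapid Mixing and Copula-Induced Metastability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider the log-linear autoregression $\nu_t=d+A\nu_{t-1}+B\log(Y_{t-1}+1)$ for $p$ Poisson series which are linked by a copula on their waiting times. Known conditions which control its memory for large $p$ involve absolute values of the coefficients and do not involve the copula. We show that, beyond those conditions, the copula can change the mixing time from logarithmic to exponential in $p$.

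Under independent waiting times, the spectral norm condition $\|A\|+\|B\|<1$ gives dimension-free concentration, provided that the columns of $B$ are shorter than a constant which depends only on $1-\|A\|-\|B\|$. If the mean log-intensities are bounded, it also gives mixing in $O(\log p)$ steps. The threshold $1$ is sharp. Without the restriction on columns, $\|A\|+C_0\|B\|<1$ suffices, where $C_0$ is an absolute constant.

In contrast, for every $b>0$ we construct models with $A=0$ and $\|B\|\le b$ which mix in $O(\log p)$ steps under independence, but need $e^{cp}$ steps when the series are linked in pairs by a fixed, sufficiently strong copula, such as a nondegenerate Gaussian or Clayton copula.
\end{abstract}

\noindent
\textbf{Keywords:} absolute regularity, concentration, copula, ergodicity, high dimension, log-linear model, metastability, spectral norm.

\section{Introduction}

Counts are often recorded for many units at once, such as neurons, regions or traded assets. An autoregression for such data has many coefficients, and they may have either sign. Its statistical theory depends on how quickly the process forgets its past as the number $p$ of series grows. See Fokianos (2021) for a review of the available models.

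Doukhan, Fokianos, St{\o}ve and Tj{\o}stheim (2017) extended the log-linear model of Fokianos and Tj{\o}stheim (2011) to $p$ series. They obtained contemporaneous dependence by placing a copula on the waiting times of $p$ Poisson processes. They gave two stability conditions, both free of the copula. One uses $\ell^1$ operator norms and yields weak dependence. The other uses spectral norms, $\|A\|+\|B\|<1$, and yields geometric ergodicity of a perturbed chain, with an unspecified rate. For large $p$ the two are far apart. If $B$ is $b$ times an orthogonal matrix with entries $\pm p^{-1/2}$, its spectral norm is $b$ and its $\ell^1$ norm is $b\sqrt p$.

Later work has mostly followed the first route. Debaly and Truquet (2019) proved stationarity and contraction, for every copula, when the spectral radius of $|A|+|B|$ is less than one, absolute values being taken entrywise. Armillotta and Fokianos (2024) treated growing networks under conditions of the same type. Hall, Raskutti and Willett (2016) restricted the Poisson model to nonpositive coefficients. For the linear model, whose coefficients are nonnegative, Debaly, Neumann and Truquet (2023) proved absolute regularity at a geometric rate which is the same for all waiting-time copulas. None of these results profits from cancellation between signs.

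Such cancellation is well understood for reversible dynamics of bounded spins. There a small spectral norm is enough for rapid mixing; see Bauerschmidt and Bodineau (2019), Eldan, Koehler and Zeitouni (2022) and Anari et al.\ (2023). A count autoregression is not reversible, its intensities are unbounded, and it carries a hidden feedback process. It also has a copula.

We ask what the spectral norm condition gives in high dimensions, and whether the answer is still free of the copula. The results are as follows.
\begin{enumerate}
\item Under independent waiting times, $\|A\|+\|B\|<1$ gives a geometric rate and concentration inequalities which do not depend on $p$, if the columns of $B$ are short enough in terms of the gap $1-\|A\|-\|B\|$. For arbitrary columns, $\|A\|+C_0\|B\|<1$ suffices. With bounded mean log-intensities, the mixing time is $O(\log p)$. In the example above, the admissible range of $b$ grows from order $p^{-1/2}$ to a constant.
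\item No bound on $\|B\|$, however small, gives rapid mixing for all copulas. There are models which satisfy the first result, but whose mixing time becomes exponential in $p$ once a fixed bivariate copula, close enough to the comonotone one, links the series in pairs. For a suitable intercept the stationary process itself keeps its memory for that long. The marginal conditional distributions are unchanged by the copula.
\item In the setting of the first result, with $A=0$ and bounded mean log-intensities, quasi-likelihood estimates each row of $B$ at the rate $\sqrt{p/n}$ when $p\log n=o(n)$. No sparsity is assumed.
\end{enumerate}

The main difficulty is discreteness. If two log-intensities differ by a small $\delta$, the coupled counts differ with probability of order $|\delta|$ rather than $\delta^2$. Couplings therefore lead to $\ell^1$ conditions; see Doukhan and Truquet (2026) for other limitations of synchronous coupling. We replace coupling by a gradient estimate in the style of Bakry and \'Emery (1985), with derivatives of all orders weighted as in the space of Drury (1978) and Arveson (1998). The second result turns the same difficulty into a mechanism, since a strong copula builds a coupling into the model itself. The square-root amplification which we use there is familiar from chaos in binary neural networks (van Vreeswijk and Sompolinsky, 1998).

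Section 2 defines the model. Section 3 states the two mixing theorems, and Section 4 deals with inference. Section 5 lists what remains open. The proofs are in the appendix.

\section{Model Assumptions}

Let $(U_{1,l},\dots,U_{p,l})$, $l\ge1$, be independent draws from a $p$-dimensional copula, and put
\[
N_i(s)=\max\Big\{k\ge0:\ \sum_{l\le k}(-\log U_{i,l})\le s\Big\}.
\]
Each $N_i$ is a Poisson process of unit rate. With independent copies $(N_{1,t},\dots,N_{p,t})$ of this vector, the model is
\begin{equation}\label{model}
Y_{i,t}=N_{i,t}(e^{\nu_{i,t}}),\qquad Z_{i,t}=\log(1+Y_{i,t}),\qquad \nu_{t+1}=d+A\nu_t+BZ_t .
\end{equation}
Here $d\in\mathbb R^p$, and $A,B$ are real $p\times p$ matrices. The sequence $\{\nu_t\}$ is a Markov chain, whose transition operator is denoted by $P$. A stationary solution is a stationary version of this chain together with its counts. Uniqueness always refers to the law.

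We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm of a tensor. The largest Euclidean norm of a column of $B$ is denoted by $\gamma$, so that $\gamma\le\|B\|$. For a stationary solution, $\alpha(t)$ and $\beta(t)$ are the coefficients of strong mixing and absolute regularity between $\sigma(Y_s:s\le0)$ and $\sigma(Y_s:s\ge t)$.

\begin{Lemma}\label{exist}\rm
Let $\|A\|+\|B\|<1$. For every copula, \eqref{model} has a stationary solution. Every stationary solution satisfies
\[
\E|\nu_0|\le\big(|d|+\sqrt{2p}\,\big)\big/\big(1-\|A\|-\|B\|\big).
\]
\end{Lemma}

\section{Ergodicity and Stationarity}

\subsection{Independent Waiting Times}

In this subsection the copula is the product copula. The following condition involves a small absolute constant $c_0>0$, which is fixed in the appendix.

\medskip\noindent
\textbf{Condition (S).} There are $a,b>0$ and $\varepsilon\in(0,1]$ such that
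\[
\|A\|\le a,\qquad \|B\|\le b,\qquad \kappa:=a+(1+\varepsilon)b<1,\qquad \gamma\le c_0\varepsilon^{16}.
\]

Thus $\|A\|+\|B\|<1$ implies (S) when $\gamma$ is small in terms of the gap. Taking $\varepsilon=1$ and using $\gamma\le\|B\|$, we see that (S) also follows from the single inequality
\[
\|A\|+C_0\|B\|<1,\qquad C_0=\max(2,1/c_0).
\]

For a smooth function $f$ and $r>0$, define
\begin{equation}\label{gamma}
\Gamma_rf(x)=\sum_{k\ge1}\frac{r^{2k}}{(k!)^2}\,\|\nabla^kf(x)\|_F^2,\qquad \cN_rf=f^2+\Gamma_rf .
\end{equation}
These expressions behave well under linear maps, and they can be estimated one coordinate at a time. The two properties together give the basic estimate.

\begin{Proposition}\label{grad}\rm
Suppose that the waiting times are independent and that (S) holds. There is $r>0$, depending only on $a,b,\varepsilon$, with the following properties.
\begin{enumerate}
\item If $\Gamma_rf$ is bounded, then $\Gamma_r(Pf)\le\kappa^2P(\Gamma_rf)$.
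\item If $0<r'\le r$ and $\cN_{\kappa r'}f$ is bounded, then $\cN_{r'}(Pf)\le P(\cN_{\kappa r'}f)$.
\end{enumerate}
\end{Proposition}

\begin{Theorem}\label{fast}\rm
Suppose that the waiting times are independent and that (S) holds. Then \eqref{model} has a unique stationary solution. For this solution put
\[
L=\max\big(0,\max_i\E\nu_{i,0}\big),\qquad m=1+\E\max_iY_{i,0},\qquad \Delta(x)=\E|x-\nu_0|,
\]
and let $\tau=\sqrt2\,b/(1-\kappa)$. The following hold, with $C$ depending only on $a,b,\varepsilon$.
\begin{enumerate}
\item For all $n$ and all $v_1,\dots,v_n\in\mathbb R^p$,
\[
\log\E\exp\Big(\sum_{t=1}^nv_t^T(\nu_t-\E\nu_t)\Big)\le\tau^2e^{\tau\max_t|v_t|}\sum_{t=1}^n|v_t|^2 .
\]
In particular $\mathrm{Cov}(\nu_0)\preceq2\tau^2I$ and $m\le Cpe^L$.
\item If the process is started at $\nu_0=x$, the total variation distance between the law of $(Y_t,Y_{t+1},\dots)$ and its stationary law is at most
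\[
C\big(m\,\Delta(x)^2\kappa^{2t}\big)^{1/3}.
\]
\item $\beta(t)\le C\,(p^2e^L\kappa^{2t})^{1/3}$ for all $t\ge1$.
\end{enumerate}
\end{Theorem}

\begin{Remark}\rm
The threshold $1$ cannot be raised, even when $\gamma$ is arbitrarily small. Let $a+b>1$, $A=aI$, $B=b\mathbf 1\mathbf 1^T/p$ and $d=(b\log2)\mathbf 1$, so that $\gamma=b/\sqrt p$. If $\nu_t=x\mathbf1$, then all counts exceed $e^x/2$ with probability at least $1-p\exp(-e^x/8)$. In that case $\nu_{t+1}=x'\mathbf 1$ with $x'\ge(a+b)x$. From a large starting value the chain therefore diverges with positive probability.
\end{Remark}

\begin{Remark}\label{frailty}\rm
Dependence may be added through a frailty. Let $Y_{i,t}=N_{i,t}(\exp(\nu_{i,t}+\zeta_{i,t}))$, where the $\zeta_t$ are i.i.d.\ integrable vectors with an arbitrary joint law, independent of the Poisson processes. The forms \eqref{gamma} are convex in $f$, and our estimates hold at every $\nu$. They can therefore be averaged over $\zeta_t$. Hence Proposition \ref{grad} remains true, and so does part 2 of Theorem \ref{fast} for any stationary solution with $m<\infty$.
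\end{Remark}

\subsection{Dependent Waiting Times}

A copula on the waiting times behaves quite differently from a copula on a frailty. Given a bivariate copula $\Cop$ and an even $p$, the \emph{paired copula} is
\[
\Cop(u_1,u_2)\,\Cop(u_3,u_4)\cdots\Cop(u_{p-1},u_p).
\]
Under it, each series is conditionally dependent on at most one other series. Let $\mathcal C(\eta)$ be the class of bivariate copulas which are positive on $(0,1]^2$ and satisfy $\sup|\Cop(u,v)-\min(u,v)|\le\eta$. For every $\eta>0$ it contains all Gaussian copulas with correlation sufficiently near one, and all Clayton copulas with sufficiently large parameter.

\begin{Theorem}\label{slow}\rm
For every $b>0$ there are constants $\eta_0,c,C>0$, an even integer $p_0$, a compact interval $I$ and a point $\theta_*\in I$ with the following property. For every large multiple $p$ of $p_0$, there are a matrix $B$ with $\|B\|\le b$ and intercepts $d_\theta$, $\theta\in I$, with entries bounded by $C$, such that model \eqref{model} with $A=0$ satisfies:
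\begin{enumerate}
\item With independent waiting times, for every $\theta\in I$ the stationary solution is unique and
\[
\beta(t)\le C\big(p\,(3/4)^t\big)^{2/3},\qquad t\ge1 .
\]
\item With the paired copula of any $\Cop\in\mathcal C(\eta_0)$, for every $\theta\in I$ the stationary solution is unique and $\max_i\E Y_{i,0}\le C$. For some $\theta\in I$, which may depend on $p$ and $\Cop$,
\[
\alpha(t)\ge\tfrac14-te^{-cp},\qquad t\ge1 .
\]
\item With the same copulas and $\theta=\theta_*$, there are two starting values, with entries bounded by $C$, for which the laws of $(Y_t,Y_{t+1},\dots)$ are at total variation distance at least $1-4te^{-cp}$, for every $t\ge1$.
\end{enumerate}
\end{Theorem}

The copula $\Cop$ need not depend on $p$, and neither does $\theta_*$. The theorem is consistent with ergodicity for each fixed $p$. It shows that under a spectral norm condition the rate cannot be uniform in both the dimension and the copula.

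The construction uses $W$ pairs of series whose waiting times are nearly identical. A signal of Euclidean length one, spread evenly over them, separates about $\sqrt W$ pairs. After an orthogonal rotation, these discrepancies separate about $W^{3/4}$ pairs in a second layer. Summed with weights $W^{-1/2}$, they give a response of order $W^{1/4}$. This gain is as large as we wish, although every linear map involved is a contraction. Feeding the response back creates two long-lived regimes.

\section{Quasi-Likelihood Inference}

Let $A=0$ and suppose that $Y_0,\dots,Y_n$ are observed. The quasi log-likelihood of Doukhan et al.\ (2017) then splits over the rows of $B$. The estimator $(\widehat d_i,\widehat B_i)$ of the $i$th row maximizes the concave function
\[
l_i(d_i,B_i)=\sum_{t=1}^n\Big\{Y_{i,t}(d_i+B_iZ_{t-1})-e^{d_i+B_iZ_{t-1}}\Big\}.
\]

\begin{Theorem}\label{qmle}\rm
Consider a sequence of stationary models with $A=0$ and independent waiting times. Assume that (S) holds with fixed $a,b,\varepsilon$, that $\max_i|\E\nu_{i,0}|$ is bounded, and that $p\log n/n\to0$. For any choice of $i=i(n)$, a maximizer of $l_i$ exists with probability tending to one, and
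\[
|\widehat B_i-B_i|=O_P\big(\sqrt{p/n}\,\big).
\]
\end{Theorem}

\section{Discussion}

Conditions on absolute values protect a count autoregression against every copula. Conditions on spectral norms admit much larger signed networks, but then the way in which dependence enters the model matters. An arbitrary frailty preserves the geometric rate, while dependence between the waiting times of pairs can destroy it.

We have not proved that $\|A\|+\|B\|<1$ suffices without a restriction on $\gamma$. The constant $c_0$ is small and has not been optimized. We also have no positive result for weakly dependent waiting times, which would have to involve the strength of the copula. Finally, the networks in Theorem \ref{slow} are built for the purpose, and we do not know how common this behaviour is among fitted models.

\appendix
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{Lemma}{0}
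\renewcommand{\theequation}{A-\arabic{equation}}
\renewcommand{\theLemma}{A-\arabic{Lemma}}
\renewcommand{\thesubsection}{A-\arabic{subsection}}
\section*{Appendix}

\subsection{Proof of Lemma \ref{exist}}

Put $\lambda_i=e^{\nu_i}$ and $V_i=(Z_i-\nu_i^+)^+$. Since $x^2\le e^x$ for $x\ge0$, we have $V_i^2\le(1+Y_i)/\max(1,\lambda_i)$, and so $\E V_i^2\le2$. Hence $\E(|Z|\mid\nu)\le|\nu|+\sqrt{2p}$ and
\[
\E(|\nu_1|\mid\nu_0)\le(\|A\|+\|B\|)|\nu_0|+|d|+\sqrt{2p}.
\]
The chain is Feller, because $N_i(s)\ne N_i(s')$ has probability at most $|s-s'|$. The Krylov--Bogoliubov argument gives an invariant law. For the moment bound, iterate the inequality, apply Jensen's inequality to $\min(|\nu_t|,k)$, and let $t\to\infty$ and then $k\to\infty$.

\subsection{Two one-dimensional inequalities}

In this subsection $Y$ is Poisson with mean $\lambda=e^\nu$, $Z=\log(1+Y)$, and $c,C$ are absolute constants. For a smooth function $h$ on $\mathbb R$, put
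\[
Kh(\nu)=\E h(Z),\qquad \cH_\rho h(x)=\sum_{k\ge1}\rho^{2k}\big(h^{(k)}(x)/k!\big)^2 .
\]
If $\cH_Rh$ is bounded, then $h$ is Lipschitz and extends holomorphically to the strip $|\mathrm{Im}\,z|<R$. For $\rho<R$, the number $\cH_\rho h(x)$ is the mean of $|h(x+z)-h(x)|^2$ over the circle $|z|=\rho$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{point}
|h(x+z)-h(x)|^2\le\frac{\vartheta^2}{1-\vartheta^2}\,\cH_Rh(x),\qquad |z|\le\vartheta R,\quad\vartheta<1 .
\end{equation}

Let $g(y)=h(\log(1+y))$ and $\D g(y)=g(y)-g(y-1)$. Taylor's formula in $\lambda$ and Parseval's identity for the Charlier polynomials give, with $u=e^z-1$,
\begin{equation}\label{charlier}
Kh(\nu+z)-Kh(\nu)=\sum_{j\ge1}q_ju^j,\qquad \Var\,g(Y)=\sum_{j\ge1}\frac{j!\,q_j^2}{\lambda^j},
\end{equation}
where $q_j=\E\big[\binom Yj\D^jg(Y)\big]$. We also use the bound $\Pr(Y\le\lambda/2)\le e^{-\lambda/8}$ and the Poisson Poincar\'e inequality $\Var\,g(Y)\le\E[Y(\D g(Y))^2]$.

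For $y\ge1$ let $\delta_y=\log(1+1/y)$, so that $y\delta_y\le1$ and $\delta_y\le\log2$. If $\cH_1h$ is bounded, \eqref{point} gives
\begin{equation}\label{jump}
y\,(\D g(y))^2\le2\,\cH_1h\big(\log(1+y)\big),\qquad \Var\,h(Z)\le2\,\E\,\cH_1h(Z).
\end{equation}

\begin{Lemma}\label{one}\rm
There is an absolute constant $c_1\in(0,1/2]$ with the following property. Let $\eta\in(0,1]$, $0<\rho\le c_1\eta^7$ and $R=(1+\eta)\rho$. If $\cH_Rh$ is bounded, then for every $\nu$
\[
\cH_\rho(Kh)(\nu)\le\Var\,h(Z)+\E\,\cH_Rh(Z).
\]
\end{Lemma}

\noindent\emph{Proof.}
Assume that $\E g(Y)=0$, and put $V=\Var\,g(Y)$ and $\sigma=e^\rho-1\le\rho(1+\rho)$. On the circle $|z|=\rho$ we have $|u|\le\sigma$. If $\lambda\sigma^2\le\log2$, then \eqref{charlier} gives
\begin{equation}\label{small}
\Big|\sum_{j\ge1}q_ju^j\Big|^2\le V\big(e^{\lambda\sigma^2}-1\big)\le V,
\end{equation}
and the lemma follows.

Now let $\lambda\sigma^2>\log2$. For $c_1$ small we have $\lambda\ge\rho^{-2}/2$ and $J:=\lfloor\lambda\rho^{3/2}\rfloor\ge\rho^{-1/2}/4$. We split the series $\sum q_ju^j$ into three parts.

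\emph{Terms with $j>J$.} Here $(\lambda\sigma^2)^j/j!\le(e\lambda\sigma^2/j)^j\le(4\sqrt\rho)^j$. By \eqref{charlier} and the Cauchy--Schwarz inequality, these terms contribute at most $C\rho^{1/4}\sqrt V$.

\emph{Terms with $j\le J$, on the event $Y<\lambda/2$.} We have $|\D^jg(y)|\le\sum_k\binom jk|g(y-k)|$ and
\[
\Pr(Y=y)\binom yj\binom jk=\Pr(Y=y-k)\,\frac{\lambda^k}{k!}\binom{y-k}{j-k}.
\]
Summing over $j$ and $k$, the contribution is at most
\[
e^{\lambda\sigma}\,\E\big[|g(Y)|(1+\sigma)^Y;\,Y<\lambda/2\big]\le e^{3\lambda\sigma/2-\lambda/16}\sqrt V\le C\rho^{1/4}\sqrt V .
\]

\emph{Terms with $j\le J$, on the event $Y\ge\lambda/2$.} Fix $y\ge\lambda/2$, and put
\[
x=\log(1+y),\qquad X^2=\cH_Rh(x),\qquad\omega=\frac1{1+y},\qquad s=(1+\eta/2)\rho .
\]
Let $\varphi(w)=h(x+\log(1+w))-h(x)$. For $|w|\le s$ we have $|\log(1+w)|\le(1+3\eta/4)\rho$, so \eqref{point} gives $|\varphi(w)|\le3\eta^{-1/2}X$. Moreover $g(y-k)-g(y)=\varphi(-k\omega)$ and $J\omega/s\le2\sqrt\rho\le1/2$. The contour formula for divided differences gives, for $1\le j\le J$,
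\[
\binom yj\D^jg(y)=\frac1{2\pi\mathrm i}\oint_{|w|=s}\frac{\varphi(w)}{w^{j+1}}\prod_{k=1}^j\frac{1-k\omega}{1+k\omega/w}\,dw .
\]
Without the product, the right side is the $j$th Taylor coefficient of $\varphi$. Each factor of the product is within $8\sqrt\rho$ of one. Since $\vartheta:=\sigma/s\le1-\eta/4$, we obtain
\begin{align*}
\Big|\sum_{j=1}^J\binom yj\D^jg(y)u^j-\varphi(u)\Big|
&\le\frac{3X}{\sqrt\eta}\Big\{\sum_{j\ge1}\vartheta^j\big(e^{8j\sqrt\rho}-1\big)+\sum_{j>J}\vartheta^j\Big\}\\
&\le C\eta^{-5/2}\sqrt\rho\,X .
\end{align*}
In the last step we used $8\sqrt\rho\le\eta/8$ and $\vartheta^J\le4/(\eta J)$. For $c_1$ small, this error is at most $\eta X/4$. Finally, $\varphi(u)=h(x+z)-h(x)$ has $L^2$ norm at most $X/(1+\eta)\le(1-\eta/2)X$ on the circle $|z|=\rho$.

Average over $y$ and add the three parts. Minkowski's inequality yields
\[
\{\cH_\rho(Kh)(\nu)\}^{1/2}\le(1-\eta/4)\{\E\,\cH_Rh(Z)\}^{1/2}+C\rho^{1/4}\sqrt V .
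\]
For $c_1$ small we have $(1-\eta/4)^2+C^2\sqrt\rho\le1$. The Cauchy--Schwarz inequality completes the proof. \hfill$\square$

\medskip
The second inequality removes the variance term, at the price of derivatives of order at least two. Put $Qh=\sum_{k\ge2}(h^{(k)}/k!)^2$ and $c_2=c_1^2/2$.

\begin{Lemma}\label{two}\rm
Let $\eta\in(0,1]$ and $0<\rho\le c_2\eta^7$. If $\cH_1h$ is bounded, then
\[
\cH_\rho(Kh)(\nu)\le(1+\eta)^2\rho^2\,\E h'(Z)^2+3\eta^{-1}\rho^2\,\E\,Qh(Z).
\]
\end{Lemma}

\noindent\emph{Proof.}
We have $(Kh)'=\E[Y\D g(Y)]$. At $x=\log(1+y)$, Taylor's formula gives
\[
y\,|\D g(y)-\delta_yh'(x)|\le y\delta_y^2(1-\delta_y^2)^{-1/2}\sqrt{Qh(x)}\le\sqrt{Qh(x)} .
\]
Hence $((Kh)')^2\le(1+\eta)\E h'(Z)^2+(1+\eta^{-1})\E\,Qh(Z)$.

For the terms of order $k\ge2$, use Lemma \ref{one} with $\eta=1$ and radius $c_1$, and then \eqref{jump}. Their sum is at most
\[
(\rho/c_1)^4\,\cH_{c_1}(Kh)\le3(\rho/c_1)^4\,\E\,\cH_1h(Z)\le\eta\rho^2\,\E\big[h'(Z)^2+Qh(Z)\big].
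\]
Adding the two bounds proves the lemma. \hfill$\square$

\subsection{Proof of Proposition \ref{grad}}

\emph{Linear maps.} Allow a separate radius $r_i$ for each variable, and put
\[
\Gamma_{\mathbf r}f=\sum_{\alpha\ne0}\frac{\mathbf r^{2\alpha}(\partial^\alpha f)^2}{\alpha!\,|\alpha|!},\qquad\cN_{\mathbf r}f=f^2+\Gamma_{\mathbf r}f,
\]
where $\alpha$ is a multi-index of order $|\alpha|$. For equal radii this agrees with \eqref{gamma}. Suppose that $\tilde f(x)=f(x_0+Mx)$ and $\|\mathrm{diag}(\mathbf r)^{-1}M\,\mathrm{diag}(\mathbf s)\|\le\vartheta\le1$. Rescale to unit radii and use $\nabla^k\tilde f=(M^T)^{\otimes k}\nabla^kf$. This gives
\begin{equation}\label{linear}
\Gamma_{\mathbf s}\tilde f(x)\le\vartheta^2\,\Gamma_{\mathbf r}f(x_0+Mx).
\end{equation}

Next let $F(z)=f(x_0+Bz)$, and let $b_j$ be the columns of $B$. The Gram matrix of the tensors $b_j^{\otimes k}$ is the $k$th entrywise power of $B^TB$. By Schur's inequality, its norm is at most $b^2\gamma^{2k-2}$. Therefore
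\begin{equation}\label{column}
\sum_j(\partial_j^kF)^2\le b^2\gamma^{2k-2}\,\|\nabla^kf\|_F^2 .
\end{equation}

\emph{Tensorization.} Let $F(x,z)$ be smooth on $\mathbb R^p\times\mathbb R^p$. Put $G(x,\nu)=\E F(x,Z)$, where the $Y_j$ are independent Poisson variables with means $e^{\nu_j}$. The subscript $(s,\rho)$ means radius $s$ for the first $p$ variables and $\rho$ for the others. Let $\rho\le c_2\eta^7$ and $R=(1+\eta)\rho$, and write $Q_j$ for $Q$ acting on $z_j$. We claim that
\begin{align}
\cN_{s,\rho}G(x,\nu)&\le\E\,\cN_{s,R}F(x,Z),\label{tenN}\\
\Gamma_{s,\rho}G(x,\nu)&\le\E\,\Gamma_{s,R}F(x,Z)+3\eta^{-1}\rho^2\sum_j\E\,Q_jF(x,Z),\label{tenG}
\end{align}
whenever the functions under the expectations are bounded. The derivatives of $F$ of each positive order are then bounded, which justifies differentiating under the expectation.

Apply $K$ to one variable $z_j$ at a time, and change its radius from $R$ to $\rho$. At step $j$, group the terms of $\cN$ according to the multi-index $\alpha'$ of the other variables. Let $n=|\alpha'|$, and let $h$ be the corresponding derivative, viewed as a function of $z_j$. For $n\ge1$,
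\[
\frac{k!\,n!}{(n+k)!}=\int_0^1t^k\,n(1-t)^{n-1}dt .
\]
So, apart from a weight which depends only on $\alpha'$, the group equals
\begin{equation}\label{group}
h^2+\int_0^1\cH_{R\sqrt t}\,h\;n(1-t)^{n-1}dt\quad(n\ge1),\qquad h^2+\cH_Rh\quad(n=0).
\end{equation}
Apply Lemma \ref{one} at radius $\rho\sqrt t$, or $\rho$ when $n=0$, together with $(Kh)^2+\Var\,h(Z)=\E h(Z)^2$. Each new group is then at most the expectation of the old one. This proves \eqref{tenN}.

For $\Gamma$, the groups with $n\ge1$ are the same. The group with $n=0$ is $\cH_Rh$, and to it we apply Lemma \ref{two}. By Jensen's inequality, the averaging over the earlier variables does not increase the expectation of the error term $Q_j$. This proves \eqref{tenG}. At each step, the bound just obtained supplies the boundedness needed at the next.

\emph{Choice of radii.} Set
\begin{gather*}
\eta=\varepsilon/2,\qquad\rho=c_2\eta^7,\qquad\kappa_0=a+(1+\eta)b,\\
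r^2=\rho^2(1+\eta)b/\kappa_0,\qquad s^2=r^2\kappa_0/a .
\end{gather*}
Define $c_0$ by $c_0\varepsilon^{16}=\eta^2\rho^2/2$. Since $\gamma\le b$, Condition (S) gives $\gamma^2\le\eta^2\rho^2b/2\le r^2$. Moreover
\[
\frac{r^2}{s^2}+\frac{r^2}{\rho^2}=1,\qquad\big\|[\,sA\ \ RB\,]\big\|^2\le s^2a^2+R^2b^2=\kappa_0^2r^2 .
\]

Take $F(x,z)=f(d+Ax+Bz)$, so that $Pf(\nu)=G(\nu,\nu)$. Two applications of \eqref{linear} give
\[
\Gamma_r(Pf)(\nu)\le\Gamma_{s,\rho}G(\nu,\nu),\qquad\Gamma_{s,R}F\le\kappa_0^2\,\Gamma_rf .
\]
By \eqref{column} and $\gamma\le r$, we have $\sum_jQ_jF\le b^2\gamma^2r^{-4}\Gamma_rf$. Also $r^2\ge\rho^2b/\kappa_0$. Hence \eqref{tenG} gives
\[
\Gamma_r(Pf)\le\Big(\kappa_0^2+\frac{3\kappa_0^2\gamma^2}{\eta\rho^2}\Big)P(\Gamma_rf)\le(\kappa_0^2+2\kappa_0\eta b)\,P(\Gamma_rf).
\]
Since $\kappa=\kappa_0+\eta b$, part 1 follows.

For part 2, multiply $s$, $\rho$ and $R$ by $r'/r$. Then \eqref{linear} gives $\cN_{s,R}F\le\cN_{\kappa r'}f$, and we use \eqref{tenN} in place of \eqref{tenG}.

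\subsection{Proof of Theorem \ref{fast}}

Write $[f]=r^{-1}\sup(\Gamma_rf)^{1/2}$. Then $|\nabla f|\le[f]$, and $[P^tf]\le\kappa^t[f]$ by Proposition \ref{grad}. The functions $\cos(v^Tx)$ and $\sin(v^Tx)$ have finite seminorm. So any two invariant laws have the same characteristic function. Together with Lemma \ref{exist}, this proves existence and uniqueness.

\emph{Part 1.} Let $Y$ have independent Poisson coordinates, and let $\D_j$ be the backward difference in coordinate $j$. The modified logarithmic Sobolev inequality of Wu (2000) can be written, for positive $\Psi$, as
\[
\E[\Psi\log\Psi]-\E\Psi\,\log\E\Psi\le\E\sum_jY_j\,\D_j\Psi\;\D_j\log\Psi .
\]
Suppose that $\sum_jy_j(\D_jg(y))^2\le\sigma^2$ for all $y$. For $\Psi=e^{\vartheta g}$ with $\vartheta>0$, the right side is at most $\vartheta^2\sigma^2e^{\vartheta\sigma}\E\Psi$. Thus the derivative of $\vartheta^{-1}\log\E e^{\vartheta g}$ is at most $\sigma^2e^{\vartheta\sigma}$, and
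\begin{equation}\label{herbst}
\log\E\exp\{g(Y)-\E g(Y)\}\le\sigma^2e^\sigma .
\end{equation}
If $g(y)=f(x_0+B\log(1+y))$, then \eqref{jump}, \eqref{column} and $\gamma\le r$ show that we may take $\sigma=\sqrt2\,b[f]$.

Now let $S=\sum_{t=1}^nf_t(\nu_t)$, and reveal the counts one time point after another. The martingale increment due to $Y_k$, for $k<n$, is
\[
u_k(\nu_{k+1})-Pu_k(\nu_k),\qquad u_k=\sum_{t=\max(1,k+1)}^nP^{t-k-1}f_t .
\]
Conditionally on the past it satisfies \eqref{herbst} with $\sigma_k=\sqrt2\,b\sum_t\kappa^{t-k-1}[f_t]$, the sum being over the same range. By Young's inequality,
\[
\max_k\sigma_k\le\tau\max_t[f_t],\qquad\sum_k\sigma_k^2\le\tau^2\sum_t[f_t]^2 .
\]
The conditional mean of $S$ given the process up to time $k$ tends to $\E S$ in $L^1$ as $k\to-\infty$, because $[P^tf]\le\kappa^t[f]$. Fatou's lemma therefore gives
\begin{equation}\label{conc}
\log\E e^{S-\E S}\le\tau^2e^{\tau\max_t[f_t]}\sum_t[f_t]^2 .
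\end{equation}
For $f_t(x)=v_t^Tx$ we have $[f_t]=|v_t|$, which proves the inequality of part 1. The covariance bound follows by letting $v\to0$. The bound on $m$ follows from $m\le1+\sum_i\E e^{\nu_{i,0}}$.

\emph{Part 2.} We first record a smoothing inequality in one dimension. Suppose that $g(y)=0$ for $y>M$, where $M\ge1$, and let $\rho'\le1/(30\sqrt M)$. Put $k(\nu)=\E g(Y)$. Then
\begin{equation}\label{trunc}
k(\nu)^2+\cH_{\rho'}k(\nu)\le\E g(Y)^2 .
\end{equation}
To see this, let $\sigma=e^{\rho'}-1$. If $\lambda\sigma^2\le\log2$, use \eqref{small}, which holds for every bounded $g$. Otherwise $\lambda>2M$. Since $k(\nu+z)=\E[g(Y)e^{zY-\lambda(e^z-1)}]$, for $|z|=\rho'$ we get
\[
|k(\nu+z)|^2\le\E g(Y)^2\;e^{3\lambda\sigma}\Pr(Y\le\lambda/2)\le\E g(Y)^2,
\]
because $3\sigma<1/8$. Averaging over the circle gives \eqref{trunc}.

Let $\mathcal E$ be a set of count sequences $(y_0,\dots,y_n)$. Let $\mathcal G$ be the set on which $\max_iy_{i,k}\le M(k+1)^2$ for all $k\le n$. Define $f_k(\nu)$ as the probability of $\mathcal E\cap\mathcal G$ when the first $k$ count vectors are fixed and the process is continued from $\nu_k=\nu$. Put
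\[
\rho_k^{-2}=900M(k+1)^2,\qquad r_k^{-2}=\sum_{j\ge0}a^{2j}\rho_{k+j}^{-2}=a^2r_{k+1}^{-2}+\rho_k^{-2}.
\]
We claim that $\cN_{r_k}f_k\le1$. This is clear for $f_{n+1}$, which is a constant equal to $0$ or $1$. For $k\le n$ we have $f_k(\nu)=G(\nu,\nu)$, where
\[
G(x,\nu)=\E f_{k+1}(d+Ax+BZ),
\]
the counts $Y$ have log-intensity $\nu$, and $Y$ is used as the next fixed vector. The integrand vanishes if a count exceeds $M(k+1)^2$. By \eqref{linear} and induction, its $\cN$-form in $x$ at radius $r_{k+1}/a$ is at most one. Use the grouping \eqref{group} with \eqref{trunc} in place of Lemma \ref{one}. It gives $\cN_{r_{k+1}/a,\,\rho_k}G\le1$, and \eqref{linear} proves the claim.

Thus $f=f_0$ satisfies $\cN_{r_0}f\le1$, where $r_0^{-1}\le C\sqrt M$ uniformly in $n$. By part 2 of Proposition \ref{grad}, the $\cN$-form of $P^tf$ at radius $\min(r,\kappa^{-t}r_0)$ is at most one. Once this radius equals $r$, we apply part 1 of the proposition. Consequently, for all $t\ge0$,
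\[
|\nabla P^tf|\le\kappa^t\max\{1/r,\,1/(\kappa r_0)\}\le C\sqrt M\kappa^t .
\]
By Markov's inequality, the stationary probability of $\mathcal G^c$ is at most $2m/M$. So the stationary probability of $\mathcal E$ exceeds the probability that $(Y_t,\dots,Y_{t+n})\in\mathcal E$, starting from $x$, by at most
\[
2m/M+C\sqrt M\kappa^t\Delta(x).
\]
Take the supremum over $\mathcal E$ and $n$, and choose $M=\{m/(\kappa^t\Delta(x))\}^{2/3}$. If this value is less than one, the assertion is trivial.

\emph{Part 3.} Given the past up to time $0$, the future depends only on $\nu_1$. Apply part 2 with $x=\nu_1$ and $t-1$ steps, and take expectations. Part 1 gives $\E\Delta(\nu_1)^2\le2\,\mathrm{tr}\,\mathrm{Cov}(\nu_0)\le4\tau^2p$ and $m\le Cpe^L$. Jensen's inequality completes the proof.

\subsection{Proof of Theorem \ref{slow}}

We may assume that $b\le\min(c_0,1/4)$. Until the width $W$ is fixed, the constants $c,C$ depend only on $b$.

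Let $\mu(\nu)=\E\log(1+Y)$, where $Y$ is Poisson with mean $e^\nu$. Its derivative $\mu'(\nu)=\E[Y\delta_Y]$ lies in $(0,1)$. It is strictly increasing, because $y\delta_y$ is. Hence
\[
\chi(x)=\mu(x)+\mu(-x)-2\mu(0)
\]
is even, is strictly increasing on $[0,\infty)$, and satisfies $0\le\chi(x)\le|x|$.

\emph{The network.} Let $W$ be a power of two, and let $H$ be an orthogonal $W\times W$ matrix with entries $\pm W^{-1/2}$. The network has $n$ identical modules of $1+3W$ pairs each. Thus $p=np_0$ with $p_0=2+6W$. Each layer of a module is driven by the previous layer, with a delay of one time step.
\begin{itemize}
\item \emph{Input.} One pair, with both log-intensities equal to $u-\theta$. Let $z$ be the $Z$-value of its first member.
\item \emph{First layer.} $W$ pairs, with log-intensities $(0,-bz/\sqrt W)$. Let $X_j$ be the first $Z$-value minus the second in pair $j$.
\item \emph{Second layer.} $W$ pairs, with log-intensities $(0,\xi_i)$, where $\xi=(b/2)HX$. Let $X_i'$ be the corresponding differences.
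\item \emph{Third layer.} $W$ pairs, with log-intensities $(bX_i'/2,-bX_i'/2)$. The output $O$ of the module is $(b/2)W^{-1/2}$ times the sum of $Z-\mu(0)$ over these $2W$ series.
\end{itemize}
Finally, $u$ is the average of the $n$ outputs, and it is common to all modules.

This is model \eqref{model} with $A=0$. The intercept equals $-\theta-b\mu(0)\sqrt W$ for the input series and is zero elsewhere. The matrix $B$ is block cyclic, and its four blocks have norms $b$, $b/\sqrt2$, $b$ and $b$. Hence $\|B\|=b$.

The value $u_t$ is a function of $Y_{t-1}$ which does not involve $\theta$. Given the past up to time $t-1$, the value $u_{t+4}$ is the average of $n$ i.i.d.\ outputs, whose law depends only on $u_t-\theta$. Put
\[
\Phi(z)=\E(O\mid z)=\frac b{2\sqrt W}\sum_{i=1}^W\E\big[\chi(bX_i'/2)\mid z\big].
\]
Let $\Psi(s)=\E\Phi(z)$ when the input log-intensity is $s$.

The intensities of the first layer are at most one. Also $\E(1+Y)^k\le C_k(1+\lambda^k)$ for a Poisson variable with mean $\lambda$. Applying H\"older's inequality layer by layer, we find that $X$, $X'$ and $O$ have all exponential moments. These are bounded uniformly in $z$ and in the copula, for fixed $W$. Chernoff's bound therefore gives some $c_W>0$ such that
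\begin{equation}\label{chernoff}
\Pr\big(|u_{t+4}-\Psi(u_t-\theta)|>1\mid\text{past}\big)\le2e^{-c_Wn}.
\end{equation}
Furthermore, $\E|X_i'|\le2\log2+\E|\xi_i|\le C\sqrt W$. Hence $0\le\Phi\le T'$, where $T'=CW$.

\emph{Amplification.} We claim that, for every bivariate copula,
\begin{equation}\label{gain}
\Phi(z)\ge cW^{1/4},\qquad z\ge\log2 .
\end{equation}
Put $x=bz/\sqrt W$. Given $z$, the $X_j$ are i.i.d.\ with bounded fourth moments. If the first count of a pair is zero, then $X_j\le0$. If only the second is zero, then $X_j\ge\log2$. Whatever the copula, it follows that
\[
\Pr(X_j\le0)\ge e^{-1},\qquad\Pr(X_j\ge\log2)\ge\exp(-e^{-x})-e^{-1}\ge c\min(x,1).
\]
Therefore $\Var\,X_j\ge cW^{-1/2}$.

Let $\tilde\xi$ be the difference of two independent copies of $\xi_i$, and let $v=\E\tilde\xi^2$. Then $v\ge cW^{-1/2}$ and $\E\tilde\xi^4\le3v^2+C/W\le Cv^2$. The Paley--Zygmund inequality gives
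\[
\Pr(|\xi_i|\ge cW^{-1/4})\ge c .
\]
Given $\xi_i$, exactly one count of the $i$th pair in the second layer is zero with probability at least $|\exp(-e^{\xi_i})-e^{-1}|\ge c\min(|\xi_i|,1)$. On that event $|X_i'|\ge\log2$. Thus $\E\chi(bX_i'/2)\ge cW^{-1/4}$, and \eqref{gain} follows.

An input count with log-intensity $s\ge0$ is positive with probability at least $1-e^{-1}$. So $\Psi(s)\ge3T$ for $s\ge0$, where $T=cW^{1/4}$. Fix $W$ so large that $T\ge4$ and $T'e^{-T}\le1$.

\emph{The quiet regime.} For the copula $\min(u,v)$, the two processes in each pair coincide. If $z=0$, we then have $X=0$, $\xi=0$ and $X'=0$, so that $\Phi(0)=0$.

For fixed intensities, the counts are almost surely continuous functions of the waiting times. So their joint law is continuous under uniform convergence of the copula. A module has finitely many series and uniformly bounded moments, and hence $\Phi(0)$ is continuous in the copula too. Choose $\eta_0$ such that $\Phi(0)\le1$ for all $\Cop\in\mathcal C(\eta_0)$. This choice does not involve $n$. For these copulas $\Psi(s)\le1+T'e^s$. In summary,
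\begin{equation}\label{Psi}
0\le\Psi\le T',\qquad\Psi(s)\ge3T\quad(s\ge0),\qquad\Psi(s)\le2\quad(s\le-T).
\end{equation}

Define
\[
S_+=[2T,\infty),\qquad S_-=(-\infty,T],\qquad\theta_*=2T,\qquad I=[-1,\,T'+T+1].
\]
By \eqref{chernoff} and \eqref{Psi}, if $\theta\le\theta_*$ and $u_t\in S_+$, then $u_{t+4}\notin S_+$ has conditional probability at most $2e^{-c_Wn}$. The same holds for $S_-$ if $\theta\ge\theta_*$.

\emph{Part 3.} Take $\theta=\theta_*$. Start with $u_0=2T$ or with $u_0=T$, and with all log-intensities outside the input equal to zero. Let $k=\lceil(t+1)/4\rceil\le t$. The variable $u_{4k}$ is a function of $Y_{4k-1}$, and $4k-1\ge t$. It lies in $S_+$, respectively $S_-$, except with probability $2ke^{-c_Wn}$. This proves part 3, with $c=c_W/p_0$.

\emph{Part 2.} The counts form a Markov chain on a countable set. Since $\Cop$ is positive, the zero vector can be reached in one step from every state. Together with Lemma \ref{exist}, this gives a unique stationary law $\pi_\theta$. The moment bounds above give $\max_i\E Y_{i,0}\le C$; for the input series, apply Jensen's inequality to the average $u$.

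The transition probabilities are continuous in $\theta$, and the laws $\pi_\theta$, $\theta\in I$, are tight. By uniqueness, $\pi_\theta$ is weakly continuous in $\theta$. Since the state space is countable, it is continuous in total variation.

Apply \eqref{chernoff} and \eqref{Psi} twice. At $\theta=-1$ they give $\pi_\theta(u\in S_+)\ge1-4e^{-c_Wn}$. At $\theta=T'+T+1$ they give $\pi_\theta(u\in S_-)\ge1-4e^{-c_Wn}$. At $\theta_*$, one of the two disjoint sets has probability at most $1/2$. By the intermediate value theorem, for large $n$ one of the following holds:
\begin{itemize}
\item $\pi_\theta(u\in S_+)=1/2$ for some $\theta\in[-1,\theta_*]$;
\item $\pi_\theta(u\in S_-)=1/2$ for some $\theta\in[\theta_*,T'+T+1]$.
\end{itemize}
In either case the set $S$ concerned has probability $1/2$, and it is left with probability at most $2e^{-c_Wn}$ in four steps. With $k=\lceil t/4\rceil$ we obtain
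\[
\alpha(t)\ge\Pr(u_1\in S,\ u_{4k+1}\in S)-\tfrac14\ge\tfrac14-ke^{-c_Wn}.
\]

\emph{Part 1.} Condition (S) holds with both norm bounds equal to $1/4$ and $\varepsilon=1$, so $\kappa=3/4$. The moment bounds above hold for every copula. Hence $L$ is bounded uniformly in $n$ and $\theta\in I$. Now apply part 3 of Theorem \ref{fast}.

\subsection{Proof of Theorem \ref{qmle}}

We combine the small-ball method of Mendelson (2015) with blocking for absolutely regular sequences (Yu, 1994). Constants do not depend on $n$, $p$ or $i$.

Put $X_t=(1,(Z_{t-1}-\E Z_0)^T)^T$ and $\lambda_t=e^{\nu_{i,t}}$. Then $\nu_{i,t}=\vartheta_0^TX_t$, and the last $p$ entries of $\vartheta_0$ form $B_i$. We regard $l_i$ as a function of this parameter.

For $|v|\le1$, write $v^TZ_t$ as a conditionally centered term plus $f(\nu_t)$, where $f(\nu)=\sum_jv_j\mu(\nu_j)$. The first term satisfies \eqref{herbst} with $\sigma=1$. Lemma \ref{two} with $h(x)=x$, together with $r\le\rho$, gives $[f]\le2$. So \eqref{conc} applies to the second term. It follows that $\E(w^TX_t)^4\le C$ for all unit vectors $w$.

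Each $\nu_{j,t}$ has bounded mean and variance, and the coordinates of $Z_t$ are conditionally independent. Hence $\mathrm{Cov}(Z_t)\succeq cI$ and $\E(w^TX_t)^2\ge c$. The inequalities of Paley--Zygmund and Chebyshev give some $c\in(0,1)$ such that
\[
\Pr\big(|w^TX_t|\ge c,\ \lambda_t\ge c\big)\ge2c\qquad\text{for all }|w|=1 .
\]
These events depend only on $Y_{t-1}$, and they form a class of Vapnik--Chervonenkis dimension $O(p)$.

By Theorem \ref{fast}, we can choose $\ell=O(\log n)$ such that $n\beta(\ell)\le1/n$. Split the sample into $\ell$ subsequences with spacing $\ell$. The law of each is within $n\beta(\ell)$ of an i.i.d.\ law in total variation. The expected uniform deviation of the empirical frequencies of the events is therefore at most $C\sqrt{p\ell/n}+1/n$, which tends to zero. Thus, with probability tending to one, each of the events occurs for at least $cn$ values of $t$.

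On that event, let $0<\delta\le1$ and $|w|=1$, and put $S_n=\sum_t(Y_{i,t}-\lambda_t)X_t$. Then
\begin{align*}
l_i(\vartheta_0+\delta w)-l_i(\vartheta_0)
&=\delta w^TS_n-\sum_t\lambda_t\big(e^{\delta w^TX_t}-1-\delta w^TX_t\big)\\
&\le\delta|S_n|-c^4n\delta^2/3 .
\end{align*}
The terms of $S_n$ are martingale differences. Hence $\E|S_n|^2=n\,\E(\lambda_1|X_1|^2)\le Cnp$, by the fourth moment bound and part 1 of Theorem \ref{fast}.

Take $\delta=M\sqrt{p/n}$ with $M$ large. With probability arbitrarily close to one, the right side above is negative for all $w$. By concavity, a maximizer then exists and every maximizer lies within $\delta$ of $\vartheta_0$.

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Anari, N., Jain, V., Koehler, F., Pham, H.~T. and Vuong, T.-D. (2023). Universality of spectral independence with applications to fast mixing in spin glasses. arXiv:2307.10466.
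\item Armillotta, M. and Fokianos, K. (2024). Count network autoregression. \emph{J. Time Ser. Anal.} 45, 584--612.
\item Arveson, W. (1998). Subalgebras of $C^*$-algebras III: multivariable operator theory. \emph{Acta Math.} 181, 159--228.
\item Bakry, D. and \'Emery, M. (1985). Diffusions hypercontractives. \emph{S\'eminaire de Probabilit\'es XIX}, 177--206.
\item Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276, 2582--2588.
\item Debaly, Z.~M., Neumann, M.~H. and Truquet, L. (2023). Mixing properties of nonstationary multivariate count processes. arXiv:2311.10692.
\item Debaly, Z.~M. and Truquet, L. (2019). Stationarity and moment properties of some multivariate count autoregressions. arXiv:1909.11392.
\item Doukhan, P., Fokianos, K., St{\o}ve, B. and Tj{\o}stheim, D. (2017). Multivariate count autoregression. arXiv:1704.02097. Revised version in \emph{Bernoulli} 26 (2020), 471--499.
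\item Doukhan, P. and Truquet, L. (2026). Functional dependence and synchronous coupling in ergodic autoregressions. arXiv:2607.08567.
\item Drury, S.~W. (1978). A generalization of von Neumann's inequality to the complex ball. \emph{Proc. Amer. Math. Soc.} 68, 300--304.
\item Eldan, R., Koehler, F. and Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields} 182, 1035--1051.
\item Fokianos, K. (2021). Multivariate count time series modelling. arXiv:2103.08028.
\item Fokianos, K. and Tj{\o}stheim, D. (2011). Log-linear Poisson autoregression. \emph{J. Multivariate Anal.} 102, 563--578.
\item Hall, E.~C., Raskutti, G. and Willett, R. (2016). Inference of high-dimensional autoregressive generalized linear models. arXiv:1605.02693.
\item Mendelson, S. (2015). Learning without concentration. \emph{J. ACM} 62, article 21.
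\item van Vreeswijk, C. and Sompolinsky, H. (1998). Chaotic balanced state in a model of cortical circuits. \emph{Neural Comput.} 10, 1321--1371.
\item Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. \emph{Probab. Theory Related Fields} 118, 427--438.
\item Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22, 94--116.
\end{list}

\end{document}
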